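# Strong consistency of the truncated total least squares estimator with an overestimated rank for an errors-in-variables regression model with collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rank constraints make the truncated singular value decomposition estimator strongly consistent for the solution set of a multivariate errors-in-variables regression model with collinearity, where some rows may be free of noise. Let $n$ be the number of explanatory variables, $r$ their true rank, and $q\ge r$ the rank imposed. The distance from the minimal norm estimator to the solution set tends to zero with probability one if and only if $q=r$ or $q\le n-2$. In the remaining cases, which include ordinary total least squares on collinear data, it tends to zero in probability but is unbounded with probability one. The threshold is that of Pólya's recurrence theorem, in dimension $n-q+1$. For $q\le n-2$ we also prove an almost sure bound on the prediction error for every nonrandom design, with no rank, gap or convergence condition. The noise is assumed to have an absolutely continuous component and a finite moment of order greater than four. When all moments are finite we find the exact almost sure rate. For Gaussian noise, overestimation multiplies the asymptotic variance by $(n-r-1)/(n-q-1)$.

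*Keywords*: Singular value decomposition, total least squares, collinearity, rank misspecification, consistent estimation, random walks

## 1 Introduction

We consider an overdetermined system $AX\approx B$ with unknown $X\in\mathbb R^{n\times\ell}$, in which both $A$ and $B$ are observed with noise. If the noiseless coefficient matrix has rank $r<n$, the true solutions form an affine set. Estimation then relies on a rank constraint, and the basic question is how the result depends on the rank that is imposed.

The standard numerical method is truncated total least squares (TLS) [6, 8]. It approximates $[A\ \ B]$ by a matrix of rank $q$ and takes the minimal norm solution of the corrected system. Ordinary TLS is the case $q=n$. Rows that are known exactly are handled by an orthogonal projection [3].

Gleser [7] proved strong consistency for $q=r=n$. Park and O'Leary [13] treated the minimal norm solution for $q=r<n$. Aishima [2] proved that for $q=r$ the whole solution set is recovered, also in the presence of exact rows. All these results use the true rank. In practice $q$ is read off from noisy singular values, and it is tempting to choose it generously, since too small a value causes bias.

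We settle every level $q>r$. The minimal norm estimator is then unbounded with probability one, so it converges to no particular solution. Aishima's viewpoint, that the target is the solution set, leaves a meaningful question. The answer, in Theorem 3, is that the estimator approaches this set with probability one exactly when $q\le n-2$. The size of the overestimate $q-r$ plays no part in this criterion. The positive half follows from Theorem 2, which needs no assumption on the design. Theorems 4 and 5 measure the loss of accuracy.

The reason for the threshold is geometric. The Gram matrices for which the truncated problem has no solution lie in a set of codimension $n-q+1$. As rows are added, the observed Gram matrix moves like a random walk relative to this set. It keeps returning to within a bounded distance in codimensions one and two, and it escapes in higher codimension, as in the theorems of Pólya [15] and Dvoretzky and Erdős [5]. We borrow three general techniques: volume bounds for neighborhoods of ill-posed problems [4], splitting off a smooth component of a distribution [12], and the classical first and second moment estimates for hitting probabilities. The main new ingredient is a perturbation lemma whose constants do not depend on the design.

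Section 2 reviews earlier results. Section 3 formulates the problem and prepares estimates for the random walk. Section 4 contains the consistency analysis, and Section 5 concludes.

## 2 Previous study

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. Distances are measured in $|\cdot|$. The range and null space of a matrix are $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$.

### 2.1 The regression model and the truncated estimator

The model of [1, 2] is

$$
\bar A=\begin{bmatrix}A_1\\ \bar A_2\end{bmatrix},\quad
\bar B=\begin{bmatrix}B_1\\ \bar B_2\end{bmatrix},\quad
\bar AX=\bar B,\quad
[A_2\ \ B_2]=[\bar A_2\ \ \bar B_2]+E .
\tag{1}
$$

We observe $A_1,B_1,A_2,B_2$. The exact block $A_1\in\mathbb R^{k\times n}$ is fixed and has rank $k\ge0$. The $m$ rows of $[\bar A_2\ \ \bar B_2]$ are the first $m$ terms of a nonrandom sequence, called the design. The rows of $E$ are the first $m$ terms of a random sequence.

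Let $\mathcal X\ne\emptyset$ be the set of $X$ that satisfy (1) for all $m$, and let $X_{\min}$ be its minimal norm element. Let $r$ be the rank of $\bar A$ for all large $m$. As in [2], we take $k<r\le n$.

**Assumption 1.** The rows of $E$ are i.i.d., with mean zero and covariance $\sigma^2I$ for an unknown $\sigma>0$.

Put $p=n+\ell-k$. Let the columns of $P\in\mathbb R^{(n+\ell)\times p}$ be an orthonormal basis of $\mathcal N([A_1\ \ B_1])$, and define

$$
U=[\bar A_2\ \ \bar B_2]P,\qquad \Xi=EP,\qquad \bar G_m=U^\top U,\qquad G=(U+\Xi)^\top(U+\Xi).
$$

Fix a truncation level $q$ with $k<q\le n$, and put $h=n+\ell-q$. Let $V\in\mathbb R^{p\times h}$ consist of orthonormal eigenvectors for the $h$ smallest eigenvalues of $G$, with ties broken by any measurable rule. Split $Z=PV$ into its first $n$ rows $Z_{\rm upper}$ and its last $\ell$ rows $Z_{\rm lower}$. The truncated TLS solution set and its minimal norm element are

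$$
\mathcal X_q=\left\{X:\mathcal R\begin{bmatrix}-X\\ I_\ell\end{bmatrix}\subset\mathcal R(Z)\right\},\qquad
X_q=-Z_{\rm upper}Z_{\rm lower}^\dagger ;
$$

see [2, §4.1]. If $Z_{\rm lower}$ has rank less than $\ell$, there is no solution, and we set all norms and distances involving $X_q$ equal to $\infty$.

### 2.2 Consistency at the true rank

**Assumption 2.** The limit $\bar T=\lim m^{-1}\bar G_m$ exists and has rank $r-k$.

**Theorem 1** (Aishima [2, Lemma 3, Theorem 4, Corollary 1])**.** *Under Assumptions 1 and 2, with probability one, $m^{-1}G\to\bar T+\sigma^2I$. For $q=r$, with probability one, $\mathcal R(Z)$ converges to $\mathcal N([\bar A\ \ \bar B])$ and $X_r\to X_{\min}$.*

If $\bar T$ has smaller rank, [2, §4.4] shows that truncation at the limiting rank gives, in the limit, a subspace containing the true one. For designs of full rank, Kukush and Van Huffel [9] and Shklyar [16] replace Assumption 2 by growth conditions on the eigenvalues of $\bar A^\top\bar A$. These conditions exclude collinearity.

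### 2.3 Overestimated ranks

Several related effects are known. Phillips [14] found random limits and mixed normal laws for instrumental variable estimators in partially identified models. Kinal [10] showed that two-stage least squares has moments only up to the degree of overidentification. Our Theorem 5 is analogous to these results. Liao, Tong, Wang and Xiu [11] showed that overestimating the rank in high-dimensional principal component analysis preserves the rate of recovery of the low rank signal.

These works do not answer the following questions.

- For which $q>r$ is truncated TLS strongly consistent for $\mathcal X$, and at what rate?
- What remains true if the design has no limit and no gap in its singular values?

## 3 Formulation of the problem and of the associated random walk

**Definition 1.** The estimator $X_q$ is *strongly consistent for the solution set* if $\operatorname{dist}(X_q,\mathcal X)\to0$ with probability one.

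Equivalently, $f^\top X_q$ converges to its true value for every estimable direction $f\in\mathcal R(\bar A^\top)$.

For $q>r$ the truncation cuts through a cluster of noise eigenvalues. The fluctuations of $E^\top E$ therefore matter, and we need more than Assumption 1.

**Assumption 3.** The law of a row of $E$ has a nonzero absolutely continuous component and a finite moment of some order $\beta>4$.

Assumptions 1 and 3 are in force from now on. Assumption 2 is not used before Section 4.3. The letters $c,C$ denote positive constants that may depend on the model but not on the sample size.

Define

$$
L=[0\ \ I_\ell]P,\qquad
\bar Y=P^\top\begin{bmatrix}-X_{\min}\\ I_\ell\end{bmatrix},\qquad
Y_q=P^\top\begin{bmatrix}-X_q\\ I_\ell\end{bmatrix}=V(LV)^\dagger .
$$

Then $\|L\|\le1$, $L\bar Y=I_\ell$ and $U\bar Y=0$. Put $\mu=\|\bar Y\|\ge1$, and let $s_m$ be the $\ell$th largest singular value of $LV=Z_{\rm lower}$. We have

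$$
(1+\|X_q\|^2)^{1/2}=\|Y_q\|=1/s_m,\qquad \|\bar AX_q-\bar B\|=\|UY_q\|.
\tag{2}
$$

Let $u_i^\top$ and $\xi_i^\top$ be the rows of $U$ and $\Xi$, and let $\mathcal F_m$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_m$. Then

$$
S_m=\sum_{i\le m}(\xi_i\xi_i^\top-\sigma^2I)
$$

is a centered random walk with finite variance in the space $\mathbb S$ of symmetric $p\times p$ matrices. We identify $\mathbb S$ isometrically with $\mathbb R^D$, where $D=p(p+1)/2$. The decisive integer is

$$
d=h-\ell+1=n-q+1 .
$$

A Borel set $\mathcal T\subset\mathbb S$ is called *$\rho$-thin* with constant $C_0$ if $\operatorname{vol}(\mathcal T\cap Q)\le C_0\rho^da^{D-d}$ for every $a>0$ and every cube $Q$ of side $a$.

**Lemma 1.** *(a) If $\mathcal T$ is $\rho$-thin with constant $C_0$ and $\rho\ge\rho_0>0$, then for all $i\ge1$,*

$$
\sup_{H\in\mathbb S}\mathbb P(H+S_i\in\mathcal T)\le C(\rho/\sqrt i)^d ,
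$$

*where $C$ depends on $\mathcal T$ and $\rho$ only through $C_0$ and $\rho_0$.*

*(b) For all large $i$ and all Borel sets $\mathcal T\subset\{|S|\le2\sqrt i\}$, we have $\mathbb P(S_i\in\mathcal T)\ge c\,i^{-D/2}\operatorname{vol}\mathcal T$.*

*Proof.* The law of $\xi_1$ has an absolutely continuous component. The map $(x_1,\dots,x_p)\mapsto\sum x_jx_j^\top$ is a submersion at linearly independent tuples. Hence the law of $S_p$ dominates a nonzero measure with a bounded density. The convolution square of this density is continuous, so the law of $S_{2p}$ dominates $c_0$ times the uniform law on some cube, with $0<c_0<1$.

Cut $S_i$ into groups of $2p$ terms, and in each group choose the uniform component with probability $c_0$. This represents $S_i$ in law as

$$
M+\Theta_1+\dots+\Theta_b .
$$

Here $b$ is binomial with parameters $\lfloor i/(2p)\rfloor$ and $c_0$. The $\Theta_j$ are i.i.d., uniform on a centered cube, and independent of $(M,b)$. In particular $\mathbb E|M|^2\le\mathbb E|S_i|^2\le Ci$ and $\mathbb P(b<ci)\le Ce^{-ci}$.

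Given $b\ge1$, the coordinates of $\sum\Theta_j$ are independent with an even unimodal density $f_b$. By the local limit theorem for densities, $\sqrt b f_b(\sqrt b\,\cdot)$ converges uniformly to a normal density.

For (a), partition the line into intervals of length $\sqrt i$, starting at zero. By unimodality, the suprema of $f_b$ over these intervals sum to at most $2f_b(0)+i^{-1/2}$. This is at most $Ci^{-1/2}$ if $b\ge ci$. Summing over the corresponding cubes gives

$$
\mathbb P(H+S_i\in\mathcal T)\le Ci^{-D/2}\,C_0\rho^di^{(D-d)/2}+Ce^{-ci},
$$

which proves (a).

For (b), with probability at least $1/2$ we have $|M|\le C\sqrt i$ and $ci\le b\le i$. For large $i$, the density of $\sum\Theta_j$ is then at least $ci^{-D/2}$ on $\mathcal T-M$. ∎

To separate $S_m$ from the terms that involve the design, let $\Pi_U$ be the orthogonal projection onto $\mathcal R(U)$. Then

$$
G-m\sigma^2I=\hat U^\top\hat U+\hat S,\qquad \hat U=U+\Pi_U\Xi,\qquad \hat S=S_m-\Xi^\top\Pi_U\Xi .
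\tag{3}
$$

Put $\omega_m=|\Pi_U\Xi|$ and $R_m=|S_m|+\omega_m^2$, so that $\|\hat S\|\le R_m$.

**Lemma 2.** *We have $\omega_m=O_{\mathbb P}(1)$ and $R_m=O_{\mathbb P}(\sqrt m)$. There is $\alpha\in(0,1/8)$ such that, with probability one, $\omega_m\le m^{1/4-2\alpha}$ for all large $m$ and $R_m=O(\sqrt{m\log\log m})$.*

*Proof.* The variable $\omega_m^2$ is a sum of at most $p$ terms $|\sum_ia_i\xi_i|^2$, with nonrandom coefficients satisfying $\sum a_i^2=1$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\sup_m\mathbb E\omega_m^\beta<\infty$. Choose $\alpha$ with $\beta(1/4-2\alpha)>1$ and apply the Borel–Cantelli lemma. The bounds on $S_m$ follow from Chebyshev's inequality and the Hartman–Wintner law of the iterated logarithm. ∎

## 4 Consistency analysis for an arbitrary truncation level

### 4.1 Deterministic analysis near the unsolvable problems

Define the closed cone

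$$
\mathcal B=\{F\in\mathbb S:\ F\text{ has an invariant subspace }\mathcal V\text{ with }\dim\mathcal V=h\text{ and }L\mathcal V\ne\mathbb R^\ell\}.
$$

It contains every Gram matrix for which the truncated problem has no solution.

**Lemma 3.** *The $\rho$-neighborhood of $\mathcal B$ is $\rho$-thin, with a constant independent of $\rho$.*

*Proof.* The set $\mathcal B$ is semialgebraic by the Tarski–Seidenberg theorem. A subspace with $L\mathcal V\neq\mathbb R^\ell$ is orthogonal to $L^\top z\ne0$ for some unit vector $z\in\mathbb R^\ell$. Such subspaces form a family of dimension at most

$$
(\ell-1)+h(p-1-h)=h(p-h)-d .
$$

The symmetric matrices that preserve a given $\mathcal V$ form a linear space of dimension $D-h(p-h)$. Hence $\dim\mathcal B\le D-d$.

We use the following covering bound [17, Chapter 5]. For a semialgebraic set of dimension at most $e$ and for $\rho\le a$, the part of the set in any ball of radius $a$ can be covered by $C(a/\rho)^e$ balls of radius $\rho$, where $C$ depends only on the set. With $e=D-d$, this proves the claim for cubes of side $a\ge\rho$. For $a<\rho$ the claim is trivial. ∎

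The next lemma says that a large solution occurs only near $\mathcal B$. No bound on the signal and no spectral gap is required. For a positive semidefinite matrix $H$, write $J(H)=(I+H)^{-1}$.

**Lemma 4.** *There are $t_0\in(0,1)$ and $C$, depending only on $\mu$ and $p$, with the following property. Let $H,H'\succeq0$ and $S\in\mathbb S$ satisfy*

$$
H'\bar Y=0,\qquad \|S\|\le1,\qquad \|J(H)-J(H')\|\le t\le t_0 .
$$

*Let $V$ consist of orthonormal eigenvectors for the $h$ smallest eigenvalues of $H+S$. If the $\ell$th singular value of $LV$ is at most $t$, then $\operatorname{dist}(H'+S,\mathcal B)\le Ct$.*

*Proof.* Write $F=H+S$ and $FV=V\Lambda$. Choose a unit vector $z$ such that $e=L^\top z$ satisfies $|V^\top e|\le t$, and put $y=\bar Yz$. Then $|e|\le1$, $|y|\le\mu$, $e^\top y=1$ and $H'y=0$.

We first bound $\Lambda$. Put $\tilde y=J(H)y$. Since $J(H')y=y$, we have $|\tilde y-y|\le\mu t$. Since $H\tilde y=y-\tilde y$, we have $|F\tilde y|\le2\mu$. The vector $f=(I-VV^\top)\tilde y$ therefore satisfies

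$$
|Ff|\le2\mu,\qquad |f|\ge e^\top f\ge1-2\mu t\ge\tfrac12 .
$$

Thus $F$ has an eigenvalue at most $4\mu$ on $\mathcal R(V)^\perp$. The eigenvalues in $\Lambda$ do not exceed it, and they are at least $-1$. Hence $\|\Lambda\|\le4\mu$.

Now put

$$
M=(I+H)V=V+V\Lambda-SV,\qquad V'=J(H')M,\qquad V''=V'-ye^\top V'.
$$

Since $\|M\|\le6\mu$ and $V=J(H)M$, both $V'$ and $V''$ are within $Ct$ of $V$. Moreover $e^\top V''=0$ and $H'V''=H'V'=M-V'$. It follows that

$$
(H'+S)V''-V''\Lambda=(V-V')+(V-V'')\Lambda+S(V''-V),
$$

which has norm at most $Ct$.

For small $t_0$, all singular values of $V''$ are at least $1/2$. If $\Pi$ is the orthogonal projection onto $\mathcal R(V'')$, the matrix $\Delta=(I-\Pi)(H'+S)\Pi$ therefore has norm at most $Ct$. The symmetric matrix $H'+S-\Delta-\Delta^\top$ preserves $\mathcal R(V'')$, and $z^\top LV''=0$. So it belongs to $\mathcal B$. ∎

We will verify the hypothesis on $J$ by means of the inequality

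$$
\|J(M_1^\top M_1)-J(M_2^\top M_2)\|\le\|M_1-M_2\|.
\tag{4}
$$

To prove it, put $J_i=J(M_i^\top M_i)$ and write

$$
J_1-J_2=J_1\big[(M_2-M_1)^\top M_2+M_1^\top(M_2-M_1)\big]J_2 .
$$

Then use $\|J_i\|\le1$ and $\|M_iJ_i\|\le1/2$.

Let $\bar\sigma_{q,m}$ be the square root of the $h$th smallest eigenvalue of $\bar G_m$. This is the largest singular value that truncation would discard from the noiseless data. It vanishes if $q\ge r$.

**Lemma 5.** *If $s_m>0$, then $\|\bar AX_q-\bar B\|\le4\mu\bar\sigma_{q,m}+9\mu\sqrt{R_m}/s_m$.*

*Proof.* Write $R=R_m$, $\bar\sigma=\bar\sigma_{q,m}$ and $F=G-m\sigma^2I+RI$. By (3),

$$
\hat U^\top\hat U\preceq F\preceq\hat U^\top\hat U+2RI,\qquad \|\hat U-U\|\le\sqrt R .
$$

By Weyl's inequalities, the $h$th smallest eigenvalue $\lambda_h$ of $F$ satisfies $\bar\sigma-\sqrt R\le\sqrt{\lambda_h}\le\bar\sigma+3\sqrt R$. Hence $\|UV\|\le\bar\sigma+4\sqrt R$, and

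$$
\|UY_q\|\le(\bar\sigma+4\sqrt R)/s_m .
$$

This proves the claim if $\bar\sigma\le5\mu\sqrt R$.

Otherwise $\lambda_h>16\mu^2R$. For a unit vector $z$ and $y=\bar Yz$, we have $y^\top Fy\le3\mu^2R$, and so $|(I-VV^\top)y|\le1/2$. Then

$$
1=z^\top Ly\le\mu|V^\top L^\top z|+\tfrac12 .
$$

Thus $s_m\ge1/(2\mu)$, and $\|UY_q\|\le4\mu\bar\sigma$. ∎

### 4.2 Statistical asymptotic analysis for an arbitrary design

We now bound the probability that $s_m$ is small somewhere in a dyadic range of sample sizes. For later use, let $W_m=(S_m,\Gamma_m)$, where $\Gamma_m$ is a sum of $m$ terms whose $i$th term is a nonrandom linear function of $\xi_i$, the same for all $m$. The choice $\Gamma_m=0$ suffices in this subsection. Put $W_m^*=\max_{i\le m}|W_i|$.

**Lemma 6.** *Let $d\ge3$. For integers $N\ge2$ and $\lambda\ge1$, and for $t\ge N^{-1/2}$, let $\mathcal A(N,\lambda,t)$ be the event that some $m\in[N,2N]$ satisfies*

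$$
s_m\le t,\qquad \omega_m\le\tfrac12tN^{1/4},\qquad (\lambda-1)\sqrt N\le W_m^*<\lambda\sqrt N .
$$

*Then, with $C$ independent of $N,\lambda,t$,*

$$
\mathbb P(\mathcal A(N,\lambda,t))\le C\lambda^dt^{d-2}\pi_\lambda,\qquad
\pi_\lambda=\mathbb P\big(W_{3N}^*\ge\tfrac14(\lambda-1)\sqrt N\big).
$$

*Proof.* The probability is always at most $\pi_\lambda$, so we may assume $t\le t_0$. Put $R=2\lambda\sqrt N$.

The matrices $J(\bar G_m/R)$ decrease with $m$ in the semidefinite order, and their traces lie in $[0,p]$. The norm of the difference of two of them is at most the difference of their traces. We can therefore partition $[N,2N]$ into at most $C/t$ nonrandom intervals $\mathcal I$, on each of which $J(\bar G_m/R)$ varies by at most $t/2$. Let $H_{\mathcal I}$ be the value of $\bar G_m$ at the first point of $\mathcal I$.

Suppose that $m\in\mathcal I$ satisfies the three conditions. Then $\|\hat S\|\le R$, and (4) gives

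$$
\|J(\hat U^\top\hat U/R)-J(H_{\mathcal I}/R)\|\le\omega_m/\sqrt R+t/2\le t .
$$

Apply Lemma 4 to (3) divided by $R$. Since $\mathcal B$ is a cone and $|\hat S-S_m|\le\omega_m^2$, we obtain

$$
\operatorname{dist}(H_{\mathcal I}+S_m,\mathcal B)\le\rho,\qquad W_m^*\ge(\lambda-1)\sqrt N,
\tag{5}
$$

where $\rho=C_1t\lambda\sqrt N\ge1$. If $\rho^2>N$, then $\lambda^dt^{d-2}$ is bounded below and there is nothing to prove. Assume $\rho^2\le N$.

Stop at the first $m\in\mathcal I$ satisfying (5). By Chebyshev's inequality, at this time and at each of the following $\lfloor\rho^2\rfloor$ times, the distance in (5) is at most $C\rho$ with conditional probability at least $1/2$. The second condition in (5) persists. Hence

$$
\frac{\rho^2}{2}\,\mathbb P\big((5)\text{ holds for some }m\in\mathcal I\big)
\le\sum_m\mathbb P\big(\operatorname{dist}(H_{\mathcal I}+S_m,\mathcal B)\le C\rho,\ W_m^*\ge(\lambda-1)\sqrt N\big),
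$$

where the sum has at most $\#\mathcal I+\rho^2$ terms, all with $N\le m\le3N$.

To bound one term, split the $m$ observations into two halves. The partial sums of the increments of $W$ within one of the halves must reach norm $(\lambda-1)\sqrt N/2$. For either half, this has probability at most $\pi_\lambda$. Condition on that half and apply Lemmas 1(a) and 3 to the other. Each term is thus at most $C(\rho/\sqrt N)^d\pi_\lambda$.

Summing over the intervals gives

$$
\mathbb P(\mathcal A(N,\lambda,t))\le C\left(\frac N{\rho^2}+\frac1t\right)\left(\frac\rho{\sqrt N}\right)^d\pi_\lambda\le C\lambda^dt^{d-2}\pi_\lambda .\qquad∎
$$

**Theorem 2** (Arbitrary designs)**.** *Under Assumptions 1 and 3, the following hold for every design in (1).*

*(a) For $k<q\le n$, we have $\|X_q\|=O_{\mathbb P}(1)$ and $\|\bar AX_q-\bar B\|\le4\mu\bar\sigma_{q,m}+O_{\mathbb P}(m^{1/4})$.*

*(b) Let $k<q\le n-2$ and $\gamma>1/(n-q-1)$. With probability one, for all large $m$, the solution $X_q$ exists and*

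$$
\|X_q\|\le(\log m)^\gamma,\qquad
\|\bar AX_q-\bar B\|\le4\mu\bar\sigma_{q,m}+m^{1/4}(\log m)^\gamma .
$$

*Proof.* For (a), fix $\lambda\ge1$ and $t\le t_0$, and put $R=\lambda\sqrt m$. Suppose that $s_m\le t$, $R_m\le R$ and $\omega_m\le t\sqrt R$. Then (4) and Lemma 4, with $H'=\bar G_m/R$, give $\operatorname{dist}(\bar G_m+S_m,\mathcal B)\le CtR$. By Lemmas 1(a) and 3, this has probability at most $C(t\lambda)^d$ for large $m$. In view of Lemma 2, choosing first $\lambda$ large and then $t$ small shows that $1/s_m=O_{\mathbb P}(1)$. Now use (2) and Lemma 5.

For (b), choose $\gamma'$ with $1/(d-2)<\gamma'<\gamma$. Apply Lemma 6 with $\Gamma_m=0$, $N=2^j$ and $t=j^{-\gamma'}$. Over all large $j$,

$$
\sum_j\ \sum_{\lambda\le\log j}\mathbb P\big(\mathcal A(2^j,\lambda,j^{-\gamma'})\big)\le C\sum_j(\log j)^{d+1}j^{-\gamma'(d-2)}<\infty .
$$

By Lemma 2, with probability one, for all large $j$ and all $m\in[2^j,2^{j+1}]$, the condition on $\omega_m$ holds and the integer $\lambda$ determined by $W_m^*$ is at most $\log j$. The Borel–Cantelli lemma therefore gives $1/s_m=O((\log m)^{\gamma'})$ with probability one. The claims follow from (2) and Lemmas 2 and 5. ∎

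In particular, for $q\le n-2$ the mean squared prediction error $m^{-1}|\bar AX_q-\bar B|^2$ tends to zero with probability one whenever $\bar\sigma_{q,m}=o(\sqrt m)$. This covers the asymptotically rank deficient designs of [2, §4.4], at every level from the limiting rank up to $n-2$.

### 4.3 Returns to the unsolvable problems

We now impose Assumption 2 and let $r\le q\le n$. Put $\nu=n+\ell-r$, so that $h\le\nu$. The estimator does not depend on the choice of $P$. We choose $P$ so that the last $\nu$ columns of $U$ vanish. Then $\bar T=\operatorname{diag}(T,0)$, where $T$ is positive definite of order $r-k$.

Superscripts $(1),(2)$ and block subscripts refer to this splitting. From now on,

$$
\Gamma_m=\sum_{i\le m}u_i^{(1)}\xi_i^{(2)\top},\qquad\text{so that}\qquad
G_{12}=(S_m)_{12}+\Gamma_m,\quad G_{22}=(S_m)_{22}+m\sigma^2I .
$$

If $A_1X=B_1$ and $Y=P^\top[-X^\top\ \ I_\ell]^\top$, then

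$$
c|Y^{(1)}|\le\operatorname{dist}(X,\mathcal X)\le C|Y^{(1)}|,
\tag{6}
$$

because both quantities are comparable to $|\bar AX-\bar B|=|UY|$ at one fixed large sample size.

A column $v$ of $V$ has an eigenvalue $\lambda\le\|G_{22}\|$ by interlacing, and $(G_{11}-\lambda I)v^{(1)}=-G_{12}v^{(2)}$. By Theorem 1, eventually $G_{11}-\lambda I\succeq cmI$. Hence, with probability one, for all large $m$,

$$
\operatorname{dist}(X_q,\mathcal X)\le\frac{C|W_m|}{m\,s_m}.
\tag{7}
$$

For lower bounds we need a finer description of $V$. For $\theta\in\mathbb S$, put

$$
F(\varepsilon,\theta)=\begin{bmatrix}\theta_{11}&\varepsilon\theta_{12}\\ \varepsilon\theta_{12}^\top&\varepsilon\theta_{22}\end{bmatrix}.
$$

**Lemma 7.** *Let $\theta^\circ_{11}=T$. Suppose that $h=\nu$, or that the $h$th and $(h+1)$th smallest eigenvalues of $\theta_{22}^\circ$ differ. Near $(0,\theta^\circ)$ there are a smooth matrix $K(\varepsilon,\theta)$ and a smooth $h$-dimensional subspace $\mathcal V(\varepsilon,\theta)\subset\mathbb R^\nu$ such that, for $\varepsilon>0$, the eigenvectors for the $h$ smallest eigenvalues of $F(\varepsilon,\theta)$ span*

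$$
\begin{bmatrix}\varepsilon K\\ I\end{bmatrix}\mathcal V .
\tag{8}
$$

*At $\varepsilon=0$, we have $K=-\theta_{11}^{-1}\theta_{12}$, and $\mathcal V$ is the spectral subspace for the $h$ smallest eigenvalues of $\theta_{22}$.*

*Proof.* By the implicit function theorem, the equation

$$
\theta_{11}K+\theta_{12}=\varepsilon KM,\qquad M=\theta_{22}+\varepsilon\theta_{12}^\top K,
$$

has a smooth solution $K$ near $(0,\theta^\circ)$. It says that the range of $[\varepsilon K^\top\ \ I]^\top$ is invariant under $F$, and that $F$ acts there as $\varepsilon M$. These $\nu$ eigenvalues are $O(\varepsilon)$, while the others are close to those of $T$. Take for $\mathcal V$ the spectral subspace for the $h$ smallest eigenvalues of $M$. It is smooth because of the gap. ∎

**Lemma 8.** *Let $q>r$. There are $\theta^\circ\in\mathbb S$ with $\theta_{11}^\circ=T$, vectors $a,b\in\mathbb R^d$, constants $\kappa,c_*>0$, and a smooth $\mathbb R^d$-valued map $\phi_0$ defined near $\theta^\circ$, with the following properties.*

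*(a) The map $\phi_0$ depends only on $\theta_{22}$, vanishes at $\theta^\circ$, and has a surjective derivative there.*

*(b) For every $\rho_0>0$ there is $\delta>0$ for which the following holds. Suppose that $G-m\sigma^2I$ is a positive multiple of $F(\varepsilon,\theta)$, where*

$$
0<\varepsilon\le\delta,\qquad|\theta-\theta^\circ|\le\delta,\qquad|\varepsilon^{-1}\phi_0(\theta)+b-\rho a|\le\kappa\rho
$$

*for some $\rho\ge\rho_0$. Then*

$$
0<s_m\le2\varepsilon\rho,\qquad\operatorname{dist}(X_q,\mathcal X)\ge c_*/\rho .
\tag{9}
$$

*If $r-k\ge d$, the second bound holds for every element of $\mathcal X_q$.*

*Proof.* Let $l_1^\top,\dots,l_\ell^\top$ be the rows of $L$. The vectors $l_i^{(2)}$ are linearly independent, since $L\bar Y=I$ and $\bar Y^{(1)}=0$. As $\ell\le h<\nu$, we can choose an $h$-dimensional subspace $\mathcal V_0$ of $(l_\ell^{(2)})^\perp$ that contains the projections of $l_1^{(2)},\dots,l_{\ell-1}^{(2)}$ onto this hyperplane. Let $\theta_{22}^\circ$ be the orthogonal projection onto $\mathcal V_0^\perp$. The block $\theta_{12}^\circ$ is chosen below.

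The functionals $l_1,\dots,l_{\ell-1}$ are independent on the space (8) near $(0,\theta^\circ)$. Their common kernel in that space has dimension $d$. Project a fixed basis of the kernel at the base point onto this kernel and orthonormalize. This gives a smooth orthonormal basis $Q(\varepsilon,\theta)$ with $Q^{(1)}=\varepsilon KQ^{(2)}$, and $Q(0,\theta)$ depends only on $\theta_{22}$. Define

$$
\phi=Q^\top l_\ell=\phi_0(\theta)+\varepsilon\phi_1(\varepsilon,\theta),\qquad b=\phi_1(0,\theta^\circ),
$$

where $\phi_0$ and $\phi_1$ are smooth. Clearly $\phi_0(\theta^\circ)=0$.

Put $l=l_\ell^{(2)}/|l_\ell^{(2)}|$, and let $v$ be a unit vector in the range of $Q^{(2)}(0,\theta^\circ)$. Conjugate $\theta_{22}^\circ$ by the rotation through an angle $\vartheta$ in the plane of $v$ and $l$. The rotated $\mathcal V_0$ is orthogonal to $l\cos\vartheta-v\sin\vartheta$. Along this curve, therefore,

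$$
\phi_0=|l_\ell^{(2)}|\tan\vartheta\;Q^{(2)\top}v .
$$

As $v$ varies, the derivatives at $\vartheta=0$ span $\mathbb R^d$. This proves (a).

At the base point, $KQ^{(2)}=-T^{-1}\theta_{12}^\circ Q^{(2)}$. Choose $\theta_{12}^\circ$ so that this matrix has rank $\min(r-k,d)\ge1$, and choose a unit vector $a$ outside its kernel. For a small $\kappa\le1/4$, and throughout a fixed neighborhood of $(0,\theta^\circ)$,

$$
|KQ^{(2)}z|\ge c|z|
\tag{10}
$$

for all positive multiples $z$ of vectors within $2\kappa$ of $a$. If $r-k\ge d$, then (10) holds for all $z$.

Given $\rho_0$, choose $\delta$ so that we stay in this neighborhood and $|\phi_1-b|\le\kappa\rho_0$. The hypotheses then give $|\phi/(\varepsilon\rho)-a|\le2\kappa$. Hence $0<|\phi|\le2\varepsilon\rho$, and $LV$ has rank $\ell$.

If $\mathcal R(Y)\subset\mathcal R(V)$ and $LY=I$, the last column of $Y$ is $Qz$ with $\phi^\top z=1$. In particular $|z|\ge1/(2\varepsilon\rho)$. The columns of $Y_q$ have minimal norm, so for $Y_q$ we have $z=\phi/|\phi|^2$, to which (10) applies. Thus

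$$
\|Y\|\ge\frac1{2\varepsilon\rho},\qquad|Y^{(1)}|\ge\varepsilon|KQ^{(2)}z|\ge\frac c{2\rho}
$$

for $Y=Y_q$, and for every such $Y$ if $r-k\ge d$. Now (2) and (6) prove (b). ∎

The next lemma shows that the observed matrices reach this region infinitely often.

**Lemma 9.** *Let $q>r$. For $j$ in an infinite set $\mathcal J$ of positive integers, let $\rho_j$ satisfy $\inf\rho_j>0$ and $\rho_j=o(2^j)$. Put*

$$
v_j=\begin{cases}1,&d=1,\\ 1/j,&d=2,\\ (\rho_j/2^j)^{d-2},&d\ge3.\end{cases}
$$

*Suppose that $\sum_{j\in\mathcal J}v_j=\infty$. Then, with probability one, for infinitely many $j\in\mathcal J$ there is $m\in[4^j,2\cdot4^j]$ at which the conclusions of Lemma 8(b) hold with $\varepsilon=2^{-j}$ and $\rho=\rho_j$.*

*Proof.* Take $\delta$ from Lemma 8 for $\rho_0=\inf\rho_j$. Write $N=4^j$, $\varepsilon=N^{-1/2}$ and $\rho=\rho_j$. Let $\tau\in(0,1/2)$ be a small constant with $\sqrt\tau\le\delta/8$, to be fixed below. All estimates are for sufficiently large $j$.

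*Step 1: the target.* For $(1+\tau)N\le m\le(1+2\tau)N$, define

$$
\mathcal T=\{S\in\mathbb S:\ |\varepsilon S-\theta^\circ|\le\sqrt\tau,\ \ |\varepsilon^{-1}\phi_0(\varepsilon S)+b-\rho a|\le\kappa\rho\},
$$

$$
\mathcal E_m=\{S_m\in\mathcal T,\ \ |\Gamma_m|\le\delta\sqrt N/4\}.
$$

We have $(G-m\sigma^2I)/N=F(\varepsilon,\theta)$ with

$$
\theta_{11}=(G_{11}-m\sigma^2I)/N,\qquad \theta_{12}=\varepsilon\big((S_m)_{12}+\Gamma_m\big),\qquad \theta_{22}=\varepsilon(S_m)_{22}.
$$

By Theorem 1, $|\theta_{11}-T|\le2\tau|T|+o(1)$ with probability one. So if $\tau$ is small, then with probability one, for all large $j$, the event $\mathcal E_m$ implies the hypotheses of Lemma 8(b). It suffices to show that $\mathcal H_j=\bigcup_m\mathcal E_m$ occurs infinitely often.

By Lemma 8(a), $\phi_0$ gives the first $d$ coordinates of a bi-Lipschitz chart near $\theta^\circ$. The second condition in $\mathcal T$ confines these coordinates of $\varepsilon S$ to a ball of radius $\kappa\varepsilon\rho$, whose center and radius tend to zero. Consequently $\mathcal T$ is $\rho$-thin and

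$$
\operatorname{vol}\mathcal T\ge c\rho^d(\tau N)^{(D-d)/2},
$$

with constants that do not depend on $\tau$.

*Step 2: one sample size.* Let

$$
\mathcal D=\{|S_N-\sqrt N\theta^\circ|+|\Gamma_N|\le\sqrt{\tau N}\}.
$$

On $\mathcal D$, the set $\mathcal T-S_N$ lies in the ball of radius $2\sqrt{m-N}$ about zero. Lemma 1(b) gives

$$
\mathbb P(S_m\in\mathcal T\mid\mathcal F_N)\ge c\,(\rho/\sqrt{\tau N})^d .
$$

If $|\Gamma_m|>\delta\sqrt N/4$, the increment of $\Gamma$ over one of the two halves of $(N,m]$ has norm greater than $\delta\sqrt N/16$. For each half this has probability at most $C\tau/\delta^2$, by Chebyshev's inequality and Assumption 2. Conditioning on that half and applying Lemma 1(a) to the other, we get, on $\mathcal D$,

$$
\mathbb P\big(S_m\in\mathcal T,\ |\Gamma_m|>\delta\sqrt N/4\mid\mathcal F_N\big)\le C\tau\delta^{-2}(\rho/\sqrt{\tau N})^d .
$$

Neither constant depends on $\tau$. Fix $\tau$ so small that the second bound is at most half of the first. Then $\mathbb P(\mathcal E_m\mid\mathcal F_N)\ge c(\rho/\sqrt N)^d$ on $\mathcal D$.

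*Step 3: one range of sample sizes.* Let $\chi$ be the number of events $\mathcal E_m$ that occur. On $\mathcal D$, we have $\mathbb E(\chi\mid\mathcal F_N)\ge cN(\rho/\sqrt N)^d$. Applying Lemma 1(a) between two occurrences gives

$$
\mathbb E(\chi^2\mid\mathcal F_N)\le\mathbb E(\chi\mid\mathcal F_N)\Big(1+2\sum_{i\le N}\min\{1,C(\rho/\sqrt i)^d\}\Big).
$$

The last factor is at most $C\rho\sqrt N$ for $d=1$, at most $C\rho^2\log N$ for $d=2$, and at most $C\rho^2$ for $d\ge3$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(\mathcal H_j\mid\mathcal F_N)\ge cv_j\quad\text{on }\mathcal D .
\tag{11}
$$

*Step 4: infinitely many ranges.* Consider $(W_N-W_{N/2})/\sqrt N$. Its summands satisfy Lindeberg's condition, because Assumption 2 implies $\max_{i\le N}|u_i|^2=o(N)$. Its covariance is bounded above.

Its covariance is also bounded below. Indeed, by Assumption 3 no nonconstant polynomial in $\xi_1$ is almost surely constant. So for $M\in\mathbb S$ and $M'\in\mathbb R^{(r-k)\times\nu}$,

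$$
\operatorname{Var}\big(\xi_i^\top M\xi_i+u_i^{(1)\top}M'\xi_i^{(2)}\big)\ge c\big(|M|^2+|M'^\top u_i^{(1)}|^2\big).
$$

We sum this over $N/2<i\le N$ and use the positive definiteness of $T$.

All subsequential limit laws are therefore nondegenerate Gaussian. It follows that for each $\lambda>0$, the probability $\mathbb P(\mathcal D\mid\mathcal F_{N/2})$ is bounded below by a positive constant on the event $\mathcal G_j=\{|W_{N/2}|\le\lambda\sqrt N\}$. Together with (11),

$$
\mathbb P(\mathcal H_j\mid\mathcal F_{N/2})\ge c_\lambda v_j\mathbf 1_{\mathcal G_j}.
$$

Chebyshev's inequality gives $\mathbb P(\mathcal G_j^c)\le C/\lambda^2$. By Markov's inequality, each partial sum of $\sum v_j\mathbf 1_{\mathcal G_j}$ is at least half the corresponding partial sum of $\sum v_j$, with probability at least $1-2C/\lambda^2$. By the reverse Fatou lemma, $\sum v_j\mathbf 1_{\mathcal G_j}=\infty$ with at least this probability.

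Finally, $\mathcal H_j\in\mathcal F_{2\cdot4^j}$ and $N/2=2\cdot4^{j-1}$. Lévy's conditional Borel–Cantelli lemma shows that infinitely many $\mathcal H_j$ occur with probability at least $1-2C/\lambda^2$. Let $\lambda\to\infty$. ∎

### 4.4 Classification of the truncation levels

We can now prove the main theorem.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $r\le q\le n$. Then $X_q$ is strongly consistent for the solution set if and only if*

$$
q=r\qquad\text{or}\qquad q\le n-2 .
$$

*Moreover, the following hold.*

*(a) At every such level, $\operatorname{dist}(X_q,\mathcal X)=O_{\mathbb P}(m^{-1/2})$, whether or not $X_q$ is strongly consistent.*

*(b) If $q>r$, then $\limsup\|X_q\|=\infty$ with probability one.*

*(c) If $q>r$ and $q\ge n-1$, then $\limsup\operatorname{dist}(X_q,\mathcal X)=\infty$ with probability one. If also $r-k\ge n-q+1$, the same is true of $\inf_{X\in\mathcal X_q}\operatorname{dist}(X,\mathcal X)$.*

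*In (b) and (c), the divergence occurs along sample sizes at which the solution exists.*

*Proof.* Strong consistency for $q=r$ is Theorem 1. For $r<q\le n-2$ we have $\bar\sigma_{q,m}=0$. By Assumption 2 and (6), for all large $m$,

$$
\|UY_q\|\ge c\sqrt m\,\operatorname{dist}(X_q,\mathcal X).
\tag{12}
$$

So Theorem 2(b) gives strong consistency.

Part (a) follows from (7), Theorem 2(a) and $\mathbb E|W_m|^2\le Cm$. For (b), apply Lemma 9 with $\rho_j=2^j/\log j$ for $j\ge2$, and use (2).

For (c), we have $d\le2$, so Lemma 9 applies to any constant sequence $\rho_j=\rho_0$. The upper limit is therefore at least $c_*/\rho_0$ with probability one. The constant $c_*$ does not depend on $\rho_0$, so we may let $\rho_0\to0$ along a sequence. This proves (c), and with it the necessity of the condition. ∎

Under the additional condition in (c), no other choice from the computed solution set can restore strong consistency.

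Since there are finitely many levels, the theorem also covers ranks selected from the data.

**Corollary 1.** *Under Assumptions 1–3, let $\hat q_m$ be any data dependent level such that, with probability one, $r\le\hat q_m\le\max(r,n-2)$ for all large $m$. Then $X_{\hat q_m}$ is strongly consistent for the solution set.*

If $\sigma$ is known, rank selection can be avoided altogether.

**Corollary 2.** *Under Assumptions 1 and 3, append two columns to the coefficient matrix, with zeros in the exact rows and new independent $N(0,\sigma^2)$ entries in the noisy rows. Compute the solution at level $n$, and let $\tilde X$ consist of its first $n$ rows. Then, for every design,*

$$
m^{-1}|\bar A\tilde X-\bar B|^2\to0\quad\text{with probability one}.
$$

*With fewer than two appended columns, this fails for every design that satisfies Assumption 2 with $r<n$.*

*Proof.* The enlarged model has $n+2$ explanatory variables and $\bar\sigma_{n,m}=0$, so Theorem 2(b) applies. The last claim follows from Theorem 3(c) and (12). ∎

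**Remark 1.** Levels $q<r$ are biased in general. By Theorem 1, every limit point of $\mathcal R(V)$ is then $\mathcal N(\bar T)\oplus\mathcal M$, where $\mathcal M\ne\{0\}$ is an invariant subspace of $\bar T$ contained in $\mathcal R(\bar T)$. If $\Pi$ is the orthogonal projection onto this limit point, the corresponding limit of $Y_q$ is $\Pi L^\top(L\Pi L^\top)^{-1}$. Its first block vanishes only if $L\mathcal M=\{0\}$. Hence $\liminf\operatorname{dist}(X_q,\mathcal X)>0$ with probability one, unless $L$ annihilates an eigenvector of $\bar T$ with a positive eigenvalue.

### 4.5 Accuracy in the asymptotic regime

The almost sure rate is given by a test of the same form as that of Dvoretzky and Erdős [5] for the escape of a random walk.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that the noise has finite moments of all orders, and that $r<q\le n-2$. Let $\psi$ be positive and nondecreasing. With probability one,*

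$$
\limsup_{m\to\infty}\frac{\sqrt m\,\operatorname{dist}(X_q,\mathcal X)}{\psi(m)}=\limsup_{m\to\infty}\frac{\|X_q\|}{\psi(m)}=
\begin{cases}0,&\displaystyle\text{if }\sum_m\frac1{m\,\psi(m)^{n-q-1}}<\infty,\\[2mm] \infty,&\text{otherwise.}\end{cases}
$$

*Proof.* Suppose that the series converges. Fix $M>0$, and for $N=2^j$ put $t_N=M/\psi(N)+N^{-\alpha}$, with $\alpha$ from Lemma 2. Cauchy condensation gives $\sum_jt_N^{d-2}<\infty$.

The inequalities of Doob and Marcinkiewicz–Zygmund bound every moment of $W_{3N}^*/\sqrt N$ uniformly in $N$. Hence $\pi_\lambda\le C\lambda^{-2d}$, and Lemma 6 gives

$$
\sum_j\sum_{\lambda\ge1}\mathbb P\big(\mathcal A(N,\lambda,\lambda t_N)\big)\le C\sum_jt_N^{d-2}\sum_{\lambda\ge1}\lambda^{-2}<\infty .
$$

By Lemma 2, the condition on $\omega_m$ eventually holds. So with probability one, for all large $j$ and all $m\in[N,2N]$,

$$
s_m\ge\max\{1,|W_m|/\sqrt N\}\,\frac M{\psi(m)} .
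$$

By (2) and (7), both upper limits are at most $C/M$. Let $M\to\infty$.

Suppose that the series diverges. We can then choose positive numbers $t_j=o(1/\psi(2\cdot4^j))$ with $\sum t_j^{d-2}=\infty$. Put $\rho_j=2^jt_j$ and $\mathcal J=\{j:\rho_j\ge1\}$. The omitted indices contribute a finite sum, so Lemma 9 applies. With probability one, for infinitely many $j$ there is $m\in[4^j,2\cdot4^j]$ with

$$
1/s_m\ge1/(2t_j),\qquad\sqrt m\,\operatorname{dist}(X_q,\mathcal X)\ge c_*/t_j .
$$

Both upper limits are therefore infinite. ∎

Thus the largest errors along a sample path have order $m^{-1/2}(\log m)^{1/(n-q-1)+o(1)}$. In particular, the exponent in the bound on $\|X_q\|$ in Theorem 2(b) cannot be lowered.

The threshold $n-2$ also appears in the limit distribution.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that the noise is Gaussian. Fix $f\in\mathcal R(\bar A^\top)$ and $g\in\mathbb R^\ell$. Then $\sqrt m\,f^\top(X_r-X_{\min})g$ converges in law to a centered normal variable $\zeta$. For $r<q\le n$,*

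$$
\sqrt m\,f^\top(X_q-X_{\min})g\ \longrightarrow\ \zeta/\sqrt\eta\quad\text{in law},\qquad
\eta\sim\operatorname{Beta}\Big(\frac{n-q+1}2,\frac{q-r}2\Big),
$$

*where $\eta$ is independent of $\zeta$. If $\operatorname{Var}\zeta>0$, the second moment of this limit equals $\frac{n-r-1}{n-q-1}\operatorname{Var}\zeta$ for $q\le n-2$, and is infinite for $q\ge n-1$.*

*Proof.* We may assume $g\ne0$. Writing $f$ as a combination of finitely many rows of $\bar A$ shows that $f^\top(X_q-X_{\min})=z^\top Y_q^{(1)}$ for a fixed vector $z$.

Write $(G-m\sigma^2I)/m=F(m^{-1/2},\theta_m)$. By Theorem 1 and the Lindeberg–Feller theorem, $\theta_m$ converges in law to a Gaussian matrix $\theta$ with $\theta_{11}=T$. The columns of $\theta_{12}$ are independent $N(0,\sigma^2(T+\sigma^2I))$ vectors. The block $\theta_{22}$ has a density and is invariant under orthogonal conjugation. These two blocks are independent, since their summands are respectively odd and even in $\xi_i^{(2)}$.

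Let $\mathcal V$ be the spectral subspace for the $h$ smallest eigenvalues of $\theta_{22}$. It is uniformly distributed. Let $L_2$ consist of the last $\nu$ columns of $L$. Then $L_2\mathcal V=\mathbb R^\ell$ with probability one. Lemma 7 and the continuous mapping theorem give

$$
\sqrt m\,z^\top Y_q^{(1)}g\ \longrightarrow\ -z^\top T^{-1}\theta_{12}\,y\quad\text{in law},
$$

where $y$ is the shortest vector in $\mathcal V$ with $L_2y=g$. This limit is distributed as $|y|$ times an independent centered normal variable whose variance does not depend on $q$. For $q=r$, the vector $y$ equals $y_0=L_2^\dagger g$.

For $q>r$, consider $\mathcal W=\{x:L_2x\in\mathbb Rg\}$, which has dimension $n-r+1$. On this space, $L_2x=(y_0^\top x/|y_0|^2)g$. The intersection $\mathcal V\cap\mathcal W$ is a uniformly distributed subspace of $\mathcal W$ of dimension $d$. Hence $|y|^2=|y_0|^2/\eta$, where $\eta$ is the squared length of the projection of $y_0/|y_0|$ onto this intersection.

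This $\eta$ has the stated beta law. Finally, $\mathbb E\eta^{-1}=(n-r-1)/(n-q-1)$ if $d>2$, and $\mathbb E\eta^{-1}=\infty$ otherwise. ∎

## 5 Conclusion

Strong consistency for the solution set does not require the true rank. By Theorem 3, any overestimate is harmless for consistency as long as it is at most $n-2$, and an overestimate equal to $n-1$ or $n$ always destroys it. Theorems 4 and 5 give the cost of overestimation, in the almost sure sense and in distribution. Theorem 2 shows that the almost sure stability of the levels $q\le n-2$ holds for every design. The standard model without exact rows is the case $k=0$.

Our conditions on the noise are stronger than those of [2]. We have not determined what happens for purely discrete noise or under finite variance alone. The dimensions $n$ and $\ell$ are fixed throughout.
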